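# Limits of Composing Uniform Differential Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to honor personalized privacy budgets is to use mechanisms that give all their participants the same guarantee. Cyffers and Ziani showed that one such mechanism, run on the users above a threshold, loses a factor of order $\log^2 n$ in worst-case mean estimation. We ask whether many such mechanisms, chosen adaptively, can replace personalization. For mean estimation, composition reduces the loss to its square root and no further. For general tasks, it does not help in the worst case. We construct a testing problem with two privacy levels that a personalized mechanism solves with $n$ users, while any composition of uniform mechanisms needs $\Omega(n^{3/2})$. If each step may use $k$ distinct budgets, the worst-case overhead in users is $\Theta(n^{1/(2k)})$ for every fixed $k$, and a single step attains it.

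## 1 Introduction

Differential privacy (DP) limits how much a released statistic can depend on one record, and the budget $\varepsilon$ sets that limit. When users request different budgets, a learner can design a mechanism around all their requests. It can also choose a threshold, discard the users below it, and treat everyone else alike. The second option uses standard algorithms and is easier to audit.

Cyffers and Ziani [7] compared these options for mean estimation. With $n$ users and $m$ privacy levels, thresholding increases the mean-squared error by a worst-case factor of order $\min\{m^2,\log^2 n\}$. They conjecture that the gains from personalization are similarly limited for other tasks.

However, a single threshold understates what uniform budgets can do. Consider a small lenient group and a large strict group. The learner can first locate the data using the lenient group, and then refine its estimate using everyone at the strict budget. Each step is uniform and can be audited separately. Personalization enters only through the choice of participants and a running total of what each user has spent.

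This leads to our question: *can personalization always be assembled from uniform pieces, or must some computations use different budgets at the same time?* We show that some must, and we determine the worst-case cost of doing without them.

**Summary of contributions.**

- **Mean estimation (Section 4).** Composing uniform mechanisms reduces the worst-case ratio from order $\min\{m^2,\log^2 n\}$ to order $\min\{m,\log n\}$. No adaptive composition does better.
- **General tasks (Section 5).** For every $k$, there is a problem with $k+1$ privacy levels on which any composition of $k$-level mechanisms needs $\Omega(n^{1/(2k)}/k)$ times more users. The bound allows any number of rounds, approximate DP, and either subsampling or advanced composition.
- **A matching upper bound (Section 5).** For budgets at most $1$, a single $k$-level mechanism with $O(n^{1/(2k)})$ times more users can simulate any personalized mechanism.

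**Related Work.** Several approaches to personalized DP reduce it to uniform DP. These include thresholding and non-uniform sampling [11], partitioning users by budget [13], and dropping users whose budgets run out [9, 10]. Dong and Ge [8] recently gave a general sampling reduction under replacement adjacency. For bounded means, the best affine estimator is minimax optimal up to constants whenever its risk is nontrivial [6]. The lower bound of [7] concerns one threshold and one estimator. We know of no earlier lower bound against adaptive compositions of arbitrary uniform mechanisms.

The closest separations concern different models. Public and private data together can be more useful than either alone [1]. Beimel et al. [4] show the same for a small curator combined with local randomizers, and one of their examples uses secret sharing. Those problems are solved by passing results between the groups, which our lower bound permits. McGregor et al. [14] separate two-party from central DP. In our model, there is no fixed division of the data, and any round may read every record.

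Our construction uses the idea of Kumar, Meka and Sahai [12] that number-on-forehead lower bounds [2] make secret sharing resilient to joint leakage. We show that a limit on the number of distinct budgets forces a protocol, approximately, into such a leakage model. Our treatment of approximate DP is related to the max-information bounds of [15], although our shares are not independent.

## 2 Preliminaries

Two distributions are *$(c,d)$-close* if, on every event, each is at most $e^c$ times the other plus $d$. For a vector $w$ and a set of users $B$, write $w(B)=\sum_{i\in B}w_i$.

**Definition 1 (Heterogeneous DP).** A mechanism is $(w,\delta)$-DP if, for every $i$, replacing record $i$ gives $(w_i,\delta)$-close output distributions. It is $w$-DP if $\delta=0$.

We use the following standard facts.

- If replacing record $i$ changes $f$ by at most $w_i$, then $f+\operatorname{Lap}(1)$ is $w$-DP.
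- Under $(w,\delta)$-DP, replacing all records in $B$ gives $(w(B),|B|e^{w(B)}\delta)$-close outputs.
- Distributions that are $(c,d)$-close have total variation distance at most $c+d$. If $d=0$, their KL divergence is at most $c^2/2$ [5].

We also need two published results.

**Lemma 1 (Fully adaptive composition [17]).** Consider two sequential processes. Suppose that, after every common history, their next outputs are $(c_t,d_t)$-close, where $c_t,d_t$ may depend on that history. If $\sum_tc_t^2\le\gamma^2$ and $\sum_td_t\le d$ always, then for every $\beta\in(0,1)$ their transcripts are
$$\left(\gamma^2/2+\gamma\sqrt{2\ln(1/\beta)},\ d+\beta\right)\text{-close}.$$

**Lemma 2 (Generalized inner product [2]).** Let $y_1,\dots,y_s$ be independent and uniform in $\mathbb F_2^\ell$. Let $\phi_1,\dots,\phi_s$ be $[0,1]$-valued functions of these vectors, where $\phi_a$ does not depend on $y_a$. Then
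$$\left|\mathbb E\left[(-1)^{\sum_{l=1}^{\ell}\prod_a y_a[l]}\prod_a\phi_a\right]\right|\le e^{-\ell/4^s}.$$

## 3 Model

Users hold i.i.d. records from an unknown distribution $\mathcal P$. Their budgets form a public profile $\boldsymbol\varepsilon=(\varepsilon^{(1)},\dots,\varepsilon^{(n)})$ with $m$ distinct values.

### 3.1 Tiered protocols

A nonnegative vector is *$k$-tiered* if it has at most $k$ distinct positive values. The users sharing one positive value form a *tier*.

**Definition 2 ($k$-tier protocol).** The learner first draws data-independent coins $Z_0$. In round $t$, it uses $Z_0,\dots,Z_{t-1}$ to choose a $k$-tiered vector $w_t$, a number $\delta_t\ge0$, and a $(w_t,\delta_t)$-DP mechanism that reads only records with $w_{t,i}>0$. It then observes the output $Z_t$. After finitely many rounds, it returns a function of the transcript.

The threshold estimator of [7] has one tier and one round. We distinguish two ways of respecting the budgets.

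**Definition 3 (Feasibility).** A protocol on $\nu$ users is *feasible* if, on every run, all $\delta_t=0$ and $\sum_tw_{t,i}\le\varepsilon^{(i)}$ for every $i$.

It is *weakly feasible* if $\sum_t\delta_t\le1/(100\nu)$ on every run and, for some $r\in\{1,2\}$,
$$\mathbb E\sum_tw_{t,i}^{\,r}\le(\varepsilon^{(i)})^r\qquad\text{for every user $i$ and every dataset.}\tag{1}$$

Feasible protocols are $\boldsymbol\varepsilon$-DP. Weakly feasible protocols need not be, and we allow them only to strengthen the lower bound.

The case $r=1$ includes amplification by sampling [3, 8, 11]. A user who enters an $\eta$-DP computation with probability $p$ is normally charged $\ln(1+p(e^\eta-1))$, which is at least $p\eta$. The case $r=2$ includes advanced composition.

### 3.2 Measuring the loss

For mean estimation on $[-1/2,1/2]$, let $\operatorname{MSE}_k(\boldsymbol\varepsilon)$ be the infimum of the worst-case mean-squared error over feasible $k$-tier protocols. The optimal affine risk is [7, Claim 1]
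$$\operatorname{MSE}_{\rm aff}(\boldsymbol\varepsilon)=\inf_{\tau>0}\psi(\min\{\boldsymbol\varepsilon,\tau\}),\qquad \psi(v)=\frac{\|v\|_2^2/4+2}{\|v\|_1^2},$$
where the minimum is coordinatewise.

For general tasks, we measure the additional data required. The profile $\boldsymbol\varepsilon^L$ repeats each budget $L$ times, and all its users hold independent records. We call $L$ the *overhead*.

A *testing problem* consists of two disjoint families of distributions. The learner must identify the family containing $\mathcal P$, and its success probability is the minimum over all $\mathcal P$ in the two families.

## 4 A warm-up: mean estimation

**Theorem 1.** For every profile and every $k\ge1$,
$$\frac{\operatorname{MSE}_k(\boldsymbol\varepsilon)}{\operatorname{MSE}_{\rm aff}(\boldsymbol\varepsilon)}\le\min\left\{\left\lceil\frac mk\right\rceil,\ 16\left\lceil\frac{2+\log_2n}{k}\right\rceil\right\}.$$
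For every $m\ge k$, there is a profile with $m$ levels and $n=2^m-1$ users on which this ratio is at least $m/(640k)$.

*Proof Sketch.* The full proof is in Appendix A. Processing $k$ levels at a time requires $\lceil m/k\rceil$ noise variables instead of one. For the lower bound, we use the equal-revenue profile of [7]. The information in a transcript is controlled by $k\sum_{i,l}\min\{\varepsilon^{(i)},\varepsilon^{(l)}\}^2=O(km)$. The affine estimator instead benefits from $\|\boldsymbol\varepsilon\|_1^2=m^2$. ∎

For $k=1$, the worst-case ratio is therefore of order $\min\{m,\log n\}$, the square root of the ratio in [7].

## 5 Limits of composition for general tasks

We now show that **composition cannot keep the overhead subpolynomial, even with two privacy levels and a one-bit answer.**

**Theorem 2.** Let $k\ge1$ and $R\ge2$ be integers, and let $T\in\{1,2,\dots,\infty\}$. For $j=0,\dots,k$, let $\boldsymbol\varepsilon$ contain $32R^{2k-j}$ users with budget $R^{-2(k-j)}$, so that $32R^{2k}\le n\le64R^{2k}$. There is a testing problem on a finite domain such that:

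1. An $\boldsymbol\varepsilon$-DP mechanism has success probability at least $0.95$.
2. If $L\le10^{-9}R/k$, every weakly feasible $k$-tier protocol for $\boldsymbol\varepsilon^L$ with at most $T$ rounds has success probability below $2/3$.

Records have $n^{O(k\log(2T))}$ bits when $T$ is finite, and $2^{\operatorname{poly}(n)}$ bits when $T=\infty$.

*Proof Sketch.* The full proof is in Appendix B. Take $k=1$. There are about $R^2$ strict users with budget $R^{-2}$ and about $R$ lenient users with budget $1$. Each record is a share of a secret bit, and a $1/R$ fraction of the shares are special. The bit can be recovered from any $R^2$ shares that include a special one.

A personalized mechanism obtains the required number of shares from the strict group and the special shares from the lenient group. Changing the answer requires replacing records with constant total budget, so the answer survives Laplace noise.

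A uniform round either reads too few shares or consists mostly of strict users. Rounds of the second kind have such small budgets that we can hide every special share from them with little effect. After this change, no round reads enough to recover the bit. Our sharing scheme ensures that the rounds cannot recover it by communicating either. For general $k$, recovery has $k+1$ requirements, and $k$ tiers must neglect one. ∎

**An upper bound on the overhead.** The lower bound is attained without any interaction.

**Theorem 3.** Let $\boldsymbol\varepsilon\in(0,1]^n$, $\gamma\in(0,1)$, and $L=4\lceil(n/\gamma)^{1/(2k)}\rceil$. For every $\boldsymbol\varepsilon$-DP mechanism $\mathcal M$, there is a feasible one-round $k$-tier protocol for $\boldsymbol\varepsilon^L$ whose output, under every $\mathcal P$, is within total variation distance $\gamma$ of $\mathcal M(\mathcal P^n)$.

*Proof Sketch.* The full proof is in Appendix C. We ignore negligible budgets and divide the others into $k$ geometric bands. Each input of $\mathcal M$ is drawn from its own block of users, and the block size controls the privacy amplification. In each band, either the lower endpoint or the geometric midpoint is an affordable common budget. ∎

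Together, Theorems 2 and 3 give a worst-case overhead of $\Theta(n^{1/(2k)})$ for each fixed $k$, over profiles with at most $n$ users and budgets at most $1$. They also show that constant overhead requires $\Omega(\log n/\log\log n)$ tiers, and that $O(\log n)$ tiers suffice.

## 6 Discussion

The problem in Theorem 2 is built for the separation. Its records are long, the constants are not optimized, and we do not claim that its personalized mechanism is efficient. It shows that the conjecture of [7] cannot hold for all tasks, even if thresholds are composed. It leaves the conjecture open for particular tasks such as convex optimization.

Weak feasibility covers sampling and advanced composition separately. It does not cover an accountant that first amplifies each round and then adds the squares of the amplified budgets, as in DP-SGD with individual sampling rates. We make no claim about that accounting rule.

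## 7 Conclusion

Composing uniform mechanisms removes a square root of the loss in mean estimation. Over all tasks, arbitrarily many rounds have the same worst-case overhead as one, up to constants for fixed $k$. This overhead is governed by the number of distinct budgets that a single computation can use.

## References

1. N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.
2. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.
3. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
4. A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: combining a small curator with local randomizers. arXiv:1912.08951.
5. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
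6. S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. IEEE Trans. Inf. Theory, 2025.
7. E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503.
8. W. Dong, L. Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682.
9. H. Ebadi, D. Sands, G. Schneider. Differential privacy: now it's getting personal. POPL, 2015.
10. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
11. Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE, 2015.
12. A. Kumar, R. Meka, A. Sahai. Leakage-resilient secret sharing against colluding parties. FOCS, 2019.
13. H. Li, L. Xiong, Z. Ji, X. Jiang. Partitioning-based mechanisms under personalized differential privacy. PAKDD, 2017.
14. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
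15. R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
16. A. Shamir. How to share a secret. CACM, 1979.
17. J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully adaptive composition in differential privacy. ICML, 2023.

## Appendix A. Proof of Theorem 1

**Upper bound.** Let $0\le v\le\boldsymbol\varepsilon$ have $m'\ge1$ distinct positive values. Partition these values into $g=\lceil m'/k\rceil$ groups of size at most $k$. For each group, release $\sum_iv_ix_i+\operatorname{Lap}(1)$, summing over its users. This is a feasible $k$-tier protocol. The sum of the releases divided by $\|v\|_1$ is unbiased, with risk at most
$$\frac{\|v\|_2^2/4+2g}{\|v\|_1^2}\le g\,\psi(v).$$
Taking $v=\min\{\boldsymbol\varepsilon,\tau\}$ gives the first bound.

For the second bound, start from the same $v$ and let $a=\max_iv_i$. Set entries below $a/n$ to zero, which removes at most half the mass. Round the remaining entries down to the form $a2^{-j}$. At most $2+\log_2n$ positive values remain. The $\ell_1$ norm has decreased by a factor of at most $4$ and the $\ell_2$ norm has not increased, so $\psi$ has grown by a factor of at most $16$.

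**Lower bound.** Take $2^j$ users with budget $2^{-j}$ for $j=0,\dots,m-1$. Then
$$\|\boldsymbol\varepsilon\|_1=m,\qquad\|\boldsymbol\varepsilon\|_2^2\le2,\qquad\sum_{i,l}\min\{\varepsilon^{(i)},\varepsilon^{(l)}\}^2\le4m.$$
The last bound holds because fewer than $4^{j+1}$ ordered pairs have minimum $2^{-j}$. The first two give $\operatorname{MSE}_{\rm aff}\le5/(2m^2)$.

Fix a feasible protocol. Let $\pi_C$ be its transcript law when the users in $C$ hold $1/2$ and all others hold $-1/2$. Cauchy–Schwarz over the tiers gives
$$w_t(C)^2\le k\sum_{i,l\in C}\min\{w_{t,i},w_{t,l}\}^2.$$
Feasibility gives $\sum_t\min\{w_{t,i},w_{t,l}\}^2\le\min\{\varepsilon^{(i)},\varepsilon^{(l)}\}^2$ on every run. By the chain rule,
$$\operatorname{KL}(\pi_C\|\pi_\emptyset)\le\frac12\,\mathbb E\sum_tw_t(C)^2\le\frac k2\sum_{i,l\in C}\min\{\varepsilon^{(i)},\varepsilon^{(l)}\}^2.$$

Now put each user in $C$ independently with probability $\alpha=1/(4\sqrt{km})$. This gives i.i.d. data with mean $-1/2+\alpha$. By convexity and $k\le m$,
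$$\operatorname{KL}(\mathbb E\pi_C\|\pi_\emptyset)\le k\alpha+2km\alpha^2\le3/8.$$
By Pinsker's inequality, the total variation distance is below $1/2$. Hence, under one of the two distributions, the estimate errs by at least $\alpha/2$ with probability at least $1/4$. Thus $\operatorname{MSE}_k\ge\alpha^2/16=1/(256km)$, and the ratio is at least $m/(640k)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The testing problem

Set $N_j=R^{2(k-j)}$, so that users of level $j$ have budget $1/N_j$. Let $\bar n=Rn$ and $M=100\bar n^2$, which is divisible by $R^k$. We call the elements of $[M]$ *labels* and put $I_j=\{1,\dots,M/R^j\}$. A set $W$ of labels is

- *qualified* if $|W\cap I_j|\ge N_j$ for every $j$;
- *thin* if $|W\cap I_j|\le N_j/2$ for some $j$.

Define
$$s_j=\min\{N_j,\lfloor\log_2T\rfloor+1\},\qquad s=\sum_js_j,\qquad\theta_j=\binom{N_j}{s_j},$$
with $s_j=N_j$ when $T=\infty$. Let $\mathbb F$ be the smallest field of characteristic two with more than $M^{s_0}$ elements. For each $j$, identify the $s_j$-subsets of $I_j$ with distinct nonzero elements of $\mathbb F$.

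A *check* $c$ consists of a tuple $(A_0,\dots,A_k)$, where $A_j$ is an $s_j$-subset of $I_j$, and one bit position in a fixed binary representation of $\mathbb F$. Its *holders* are the labels in $Y_c=\bigcup_jA_j$. Let $Q\le M^s\log_2|\mathbb F|$ be the number of checks. Set
$$\Lambda=(100\bar n)^2,\qquad J=\min\{T,2^{\bar n}\},\qquad K_0=\left(2^Qe^\Lambda(400\bar n)^4\right)^{\bar n},$$
$$K=K_0(100J)^J,\qquad\ell=\left\lceil4^s\ln(400QK^J)\right\rceil.$$

Each label $a$ receives a share $\sigma_a=(\sigma_{a,c})_c$ in $\Sigma=(\mathbb F_2^{\ell+1})^Q$. For each check, define the bit
$$\chi_c(\sigma)=\sigma_{\min Y_c,\,c}[0]+\sum_{l=1}^\ell\prod_{a\in Y_c}\sigma_{a,c}[l].$$

A *sharing* of $b\in\{0,1\}$ is generated in two steps. The first is a multivariate form of Shamir's scheme [16].

1. Choose $g\in\mathbb F[X_0,\dots,X_k]$ uniformly, subject to $\deg_{X_j}g<\theta_j$ for every $j$ and $g(0)=b$. For each check $c$, let $v_c$ be the designated bit of $g(A_0,\dots,A_k)$.
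2. Choose $\sigma\in\Sigma^M$ uniformly, subject to $\chi_c(\sigma)=v_c$ for every $c$.

Under uniform $\sigma$, the bits $\chi_c$ are independent and uniform. Consequently, the law of a sharing, and each of its marginals, is at most $2^Q$ times the corresponding uniform law.

Let $\mathcal P_\sigma$ be the law of $(a,\sigma_a)$ for uniform $a\in[M]$. Family $b$ consists of the distributions $\mathcal P_\sigma$ for all possible sharings $\sigma$ of $b$. A record has $\lceil\log_2M\rceil+Q(\ell+1)$ bits. The stated lengths follow from $M=\operatorname{poly}(n)$, using $s=O(k\log(2T))$ and $J\le T$ for finite $T$, and $s\le n$ and $J=2^{\bar n}$ otherwise.

**Claim 1.** Two sharings that agree on a qualified set encode the same bit. In particular, the two families are disjoint.

*Proof.* The sharings agree on every check whose holders lie in that set. Their polynomials therefore agree on a grid with at least $\theta_j$ points in direction $j$. By the degree bounds, the polynomials are equal. ∎

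### B.2 The personalized mechanism

We use a budget-weighted distance, as in the personalized exponential mechanism of [11]. Let $f(D)$ be the least total budget of users whose records must be replaced to make $D$ consistent with some sharing of $0$. Replacing record $i$ changes $f$ by at most $\varepsilon^{(i)}$. Hence outputting $1$ exactly when $f(D)+\operatorname{Lap}(1)>7$ is $\boldsymbol\varepsilon$-DP.

If $b=0$, then $f(D)=0$. Suppose that $b=1$. The users' labels are distinct except with probability $n^2/(2M)\le0.005$. The number of level-$j$ users with labels in $I_j$ has mean $32N_j$. By a Chernoff bound, it is at least $16N_j$ for every $j$, except with probability $\sum_je^{-4N_j}<0.02$.

On these events, consider any dataset consistent with a sharing of $0$. By Claim 1, the labels of the users on which it agrees with $D$ are not qualified. For some $j$, it therefore differs from $D$ on more than $15N_j$ users with budget $1/N_j$. Thus $f(D)>15$. In either case, the noise causes an error with probability at most $e^{-7}$. This proves part 1.

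### B.3 Every tiered round is nearly thin

From now on, $1\le L\le10^{-9}R/k$, and there are $\nu=Ln\le\bar n$ users. A set of users is *thin* if its set of labels is thin.

**Lemma 3.** With probability at least $0.99$, the labels are distinct and there is a linear form $\Phi$, with nonnegative coefficients depending only on the labels, such that:

1. $\Phi(\boldsymbol\varepsilon^L)\le10^{-4}$.
2. For every $k$-tiered $w$, there is a set $B\subseteq\operatorname{supp}(w)$ such that $w(B)\le\Phi(w)$ and $\operatorname{supp}(w)\setminus B$ is thin.

*Proof.* Let $G_h$ be the users of level $h$, and write $G_{<j}$, $G_{\ge j}$, and so on for unions of levels. Let $H_j$ be the users with labels in $I_j$. Put $\xi=64kL/R<10^{-7}$. Since $\mathbb E|H_j\cap G_h|=32LN_jR^{j-h}$, summing geometric series gives
$$\mathbb E\,\boldsymbol\varepsilon^L(H_j\cap G_{<j})\le\xi/k,\qquad\mathbb E\,\boldsymbol\varepsilon^L(H_j\cap G_{\le j})\le64L,$$
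$$\mathbb E|H_j\cap G_{>j}|\le\xi N_j/k,\qquad\mathbb E|H_j\cap G_{\ge j}|\le64LN_j.$$

Define
$$\Phi(w)=\sum_{j=1}^k\left[w(H_j\cap G_{<j})+|H_j\cap G_{\ge j}|\sum_{h<j}\frac{4k}{N_h}\,w(H_h\cap G_{\le h})\right].$$
For $h<j$, the sets $G_{\le h}$ and $G_{\ge j}$ are disjoint, so their labels are independent. Hence
$$\mathbb E\,\Phi(\boldsymbol\varepsilon^L)\le\xi+4k(64L)^2\sum_{0\le h<j\le k}R^{-2(j-h)}\le\xi+\tfrac{16}{3}\xi^2\le2\xi.$$
By Markov's inequality, property 1 fails with probability at most $0.002$. Labels collide with probability at most $0.005$.

We also require
$$|H_h\cap G_{>h}|\le N_h/(4k)\qquad\text{for every }h.\tag{2}$$
This is trivial for $h=k$. For $h<k$, the count has mean and variance at most $\xi N_h/k$. Chebyshev's inequality bounds its failure probability by $64k\xi/N_h\le64k\xi/R^2$, and these bounds sum to at most $\xi$. All three requirements therefore hold with probability at least $0.99$.

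Now fix a $k$-tiered $w$. Call a tier *$j$-large* if it contains more than $N_j/(2k)$ users of $H_j$. Its *class* is the least such $j$, if there is one. There are at most $k$ tiers, so some $j\in\{0,\dots,k\}$ is not the class of any tier. Let $B$ consist of the users of $H_j$ in tiers of class below $j$.

No other tier is $j$-large. Thus at most $k\cdot N_j/(2k)$ users of $H_j$ remain in $\operatorname{supp}(w)\setminus B$, and this set is thin.

By (2), a tier of class $h$ contains at least $N_h/(4k)$ users of $H_h\cap G_{\le h}$. Its common weight is therefore at most $(4k/N_h)\,w(H_h\cap G_{\le h})$. Apply this bound to each user of $B\cap G_{\ge j}$. The other users of $B$ contribute at most $w(H_j\cap G_{<j})$. This gives $w(B)\le\Phi(w)$. ∎

### B.4 Thin rounds cannot recover the secret

**Lemma 4.** Fix distinct labels for $\nu\le\bar n$ users. Draw $b$ uniformly, draw a sharing of $b$, and give the users their shares $U=(U_1,\dots,U_\nu)$. Suppose that a protocol has at most $T$ rounds, each reading a thin set determined by the history. Suppose also that changing any one share gives $(\Lambda,0.02/\nu)$-close transcripts. Then the protocol outputs $b$ with probability at most $0.55$.

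*Proof.* Let $p(z\mid u)$ be the density of the transcript $Z$, and let $q(z)$ be its marginal density. Write $\mu$ for marginal and conditional probabilities of $U$. We repeatedly use the following consequence of Markov's inequality. If $X$ has density $\pi$ and $\pi'$ is another density, then
$$\mathbb P\big(\pi'(X)>\pi(X)/\beta\big)\le\beta.\tag{3}$$

**Step 1: bounding the likelihood ratio.** Put $\beta=1/(400\nu)$. By (3), each of the following fails with probability at most $\beta$:
$$\mu(U)\ge\beta|\Sigma|^{-\nu},\qquad\mu(U_{-i})\ge\beta|\Sigma|^{1-\nu},$$
$$\mu(U_i\mid U_{<i},Z)\le\mu(U_i\mid U_{-i},Z)/\beta.$$
Since $\mu(U)\le2^Q|\Sigma|^{-\nu}$ always, the second inequality implies $\mu(U_i\mid U_{-i})\le2^Q/(\beta|\Sigma|)$.

The density $p(\cdot\mid u_{-i})$ is a mixture of transcript densities on neighbors of $u$. It gives mass at most $\beta e^{-\Lambda}$ to the set where $p(z\mid u)>(e^\Lambda/\beta)\,p(z\mid u_{-i})$. By privacy, $p(\cdot\mid u)$ gives this set mass at most $\beta+0.02/\nu$. Outside it, Bayes' rule gives
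$$\mu(U_i\mid U_{-i},Z)\le(e^\Lambda/\beta)\,\mu(U_i\mid U_{-i}).$$
Combining these inequalities, except with probability $(3\nu+1)\beta+0.02\le0.03$,
$$\frac{p(Z\mid U)}{q(Z)}=\frac{\prod_i\mu(U_i\mid U_{<i},Z)}{\mu(U)}\le\frac1\beta\left(\frac{2^Qe^\Lambda}{\beta^3}\right)^\nu\le K_0.$$

**Step 2: splitting it into bounded factors.** Let $p_t$ and $q_t$ be the conditional densities of round $t$ given the history, under $p(\cdot\mid u)$ and $q$ respectively. List the distinct sets read along $z$ as $V_1,V_2,\dots$, in order of first appearance. There are at most $J$ of them. For $h\le J$, put
$$F_h(z,u)=\prod_{t:\ \text{round $t$ reads }V_h}\frac{p_t(z_t\mid z_{<t},u)}{q_t(z_t\mid z_{<t})},$$
with $F_h=1$ if $V_h$ does not exist. The factor $F_h$ depends only on $z$ and the shares in $V_h$, and $\prod_hF_h=p(z\mid u)/q(z)$.

Whether round $t$ reads $V_h$ is determined by its history. Replacing $p_t$ by $q_t$ in those rounds therefore defines a density, whose ratio to $p(z\mid u)$ is $1/F_h$. By (3) and a union bound, every $F_h(Z,U)$ is at least $1/(100J)$, except with probability $0.01$. Together with Step 1, this shows that every $F_h(Z,U)$ is at most $K$, except with probability $0.04$. Define
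$$f_z(u)=\prod_hF_h(z,u)\,\mathbf 1\{F_h(z,u)\le K\}.$$

**Step 3: the truncated ratio barely depends on $b$.** Fix $z$. Call a check *exposed* if the labels of some $V_h$ include all its holders. Let $\varphi(v)$ be the expectation of $f_z(U)$ when $\sigma$ is uniform subject to $\chi(\sigma)=v$.

Under this law, the blocks $(\sigma_{a,c})_a$ are independent across checks. Block $c$ has density $1+(-1)^{v_c+\chi_c}$ relative to the uniform law. Flipping $v_c$ thus changes $\varphi$ by $2|\mathbb E[(-1)^{\chi_c}f_z]|$ in absolute value, where block $c$ is now uniform.

Suppose that $c$ is not exposed. Fix every variable except $\sigma_{a,c}[1],\dots,\sigma_{a,c}[\ell]$ for $a\in Y_c$. Each factor of $f_z$ lies in $[0,K]$ and omits at least one holder. Group the factors by an omitted holder and apply Lemma 2, using $|Y_c|\le s$. The change in $\varphi$ is at most $2K^Je^{-\ell/4^s}\le0.005/Q$. If $v^\circ$ denotes $v$ with all unexposed bits set to zero, it follows that
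$$|\varphi(v)-\varphi(v^\circ)|\le0.005.\tag{4}$$

We next show that $v^\circ$ has the same law for both secrets. Assign each $V_h$ to an index $j$ that witnesses its thinness. Let $E_j\subset\mathbb F\setminus\{0\}$ consist of the $s_j$-subsets of $I_j$ contained in the labels of some set assigned to $j$. If $s_j=N_j$, then $E_j$ is empty. Otherwise $T<2^{s_j}$, and
$$|E_j|\le T\binom{\lfloor N_j/2\rfloor}{s_j}\le T2^{-s_j}\theta_j<\theta_j.$$
In both cases, the polynomial
$$\prod_{j=0}^k\prod_{\alpha\in E_j}(1-X_j/\alpha)$$
has degree below $\theta_j$ in $X_j$. It equals $1$ at the origin and vanishes at the tuple of every exposed check. Adding it to $g$ is a bijection from the polynomials for secret $0$ to those for secret $1$, and it preserves $v^\circ$. By (4),
$$\big|\mathbb E[f_z(U)\mid b=0]-\mathbb E[f_z(U)\mid b=1]\big|\le0.01.$$

**Step 4: conclusion.** The product $q(z)f_z(u)$ equals $p(z\mid u)$ when all factors are at most $K$, and is zero otherwise. In particular, $\int q(z)\,\mathbb E f_z(U)\,dz\le1$. The success probability is therefore at most
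$$0.04+\frac12\int q(z)\max_{b'}\mathbb E[f_z(U)\mid b=b']\,dz\le0.04+\frac12(1+0.01)\le0.55.\qquad∎$$

### B.5 Completing the proof

Fix a weakly feasible $k$-tier protocol with at most $T$ rounds. Draw $b$ uniformly, draw a sharing $\sigma$ of $b$, and draw the records from $\mathcal P_\sigma$. The labels are independent of $(b,\sigma)$. Condition on labels satisfying Lemma 3, and let $B_t$ be the set it provides for $w_t$. We modify the protocol twice.

**Stopping.** Stop before any round that would cause
$$\sum_t\Phi(w_t)^2>10^{-4}\qquad\text{or}\qquad\sum_t\|w_t\|_1^2>(100\nu)^2.$$
On every dataset, Minkowski's inequality and (1) give
$$\Big(\mathbb E\sum_t\Phi(w_t)^r\Big)^{1/r}\le\Phi(\boldsymbol\varepsilon^L)\le10^{-4},\qquad\Big(\mathbb E\sum_t\|w_t\|_1^r\Big)^{1/r}\le\nu.$$
The $\ell_2$ norm of a sequence is at most its $\ell_r$ norm for $r\in\{1,2\}$. By Markov's inequality, each stopping condition occurs with probability at most $0.01$. Stopping thus changes the success probability by at most $0.02$.

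**Hiding records.** In each remaining round, replace the records of $B_t$ by a fixed record. Every round now reads a thin set.

Since $w_t(B_t)\le\Phi(w_t)\le0.01$, the original and modified rounds are $(\Phi(w_t),2\nu\delta_t)$-close. Apply Lemma 1 with $\gamma=\beta=0.01$ and $d=0.02$. The two transcripts are $(0.031,0.03)$-close, so the success probability changes by at most $0.07$.

The set $B_t$ depends only on the fixed labels and the history. Each modified round is therefore still $(w_t,\delta_t)$-DP with respect to the shares. Apply Lemma 1 again, with $\gamma=100\nu$ and $\beta=d=0.01/\nu$. Since $\gamma^2/2+\gamma\sqrt{2\ln\gamma}\le\gamma^2\le\Lambda$, changing one share gives $(\Lambda,0.02/\nu)$-close transcripts.

By Lemma 4, the modified protocol succeeds with probability at most $0.55$. Including the probability that Lemma 3 fails, the original protocol has average success probability at most
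$$0.55+0.07+0.02+0.01=0.65<2/3.$$
Its success probability is therefore below $2/3$ for some $\mathcal P_\sigma$. This proves part 2. ∎

## Appendix C. Proof of Theorem 3

We call the inputs of $\mathcal M$ *slots* and use a basic case of amplification by sampling [3]. Suppose that a slot with budget $\varepsilon\le1$ is filled by a secret, uniform choice from a block of $g$ users. Then each of these users receives $(2\varepsilon/g)$-DP.

To verify this, fix the other slots and an output event. Let $\pi(x)$ be the probability of the event when this slot holds $x$. Replacing one record in the block changes the block average of $\pi$ by at most $(e^\varepsilon-1)\inf_x\pi(x)/g$. This is at most $2\varepsilon/g$ times either average. When $g=1$, the user also retains the slot's own guarantee $\varepsilon$.

Put $\rho=\lceil(n/\gamma)^{1/(2k)}\rceil$, so that $L=4\rho$. Fill every slot with budget at most $\rho^{-2k}$ with a fixed record. These budgets sum to at most $\gamma$, so the output law changes by at most $\gamma$ in total variation.

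The other budgets lie in the $k$ bands $(a,\rho^2a]$, where $a=\rho^{-2h}$ and $h=1,\dots,k$. Consider a band with $N$ slots. Call a slot *high* if its budget exceeds $\rho a$, and let $N_+$ be the number of high slots.

**Case 1: $N_+\ge N/\rho$.** The enlarged population has $4\rho N_+$ users in this band with budgets above $\rho a$. Give each high slot a block of $2\rho$ of them, and each other slot one. This requires at most $2\rho N_++N\le3\rho N_+$ users. Each receives $(\rho a)$-DP.

**Case 2: $N_+<N/\rho$.** The enlarged population has $4\rho N$ users in this band. Give each high slot a block of $2\rho^2$ of them, and each other slot a block of $2\rho$. This requires at most $2\rho^2N_++2\rho N\le4\rho N$ users. Each receives $a$-DP.

Choose all blocks disjoint, fill the slots independently, and run $\mathcal M$ once. Each band forms one tier whose guarantee is within its users' budgets, so the protocol is feasible. The selected records are i.i.d. from $\mathcal P$. The only change in the output law comes from the fixed records, and it is at most $\gamma$. ∎
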